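# Iterated logarithm rates for density deconvolution in a class of contaminated linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear process with geometrically decaying coefficients is observed, and each observation carries an additive error with probability $1-p$. The characteristic function of the contaminating term is assumed to be bounded away from zero. For known contamination, Hesse (1995) estimated a twice differentiable marginal density uniformly at the almost sure rate $n^{-2/5}(\log n)^{9/10}$. We give an estimator that attains $(\log n/n)^{2/5}$ under weaker hypotheses. The same estimator attains $(\log\log n/n)^{1/2}$, however small $p>0$ is, if the process is also invertible and satisfies a product condition. This condition holds for every ARMA process with a nontrivial autoregressive part and absolutely continuous innovations, and for every process of infinite order whose innovation density has bounded variation. No estimator has a faster almost sure rate throughout this class. The iterated logarithm rate is also attainable when neither $p$ nor the error law is known. For this we further require centred errors, finite ninth moments, and innovations with nonzero fourth cumulant and a characteristic function bounded below by a power.

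*Key words and phrases:* Deconvolution, partial contamination, linear process, law of the iterated logarithm, unknown error distribution.

## 1. Introduction

Let $\varepsilon_j$, $j\in\mathbb Z$, be iid, and suppose that we observe

$$Y_j=X_j+U_j,\qquad X_j=\sum_{k\ge0}\rho_k\varepsilon_{j-k},\qquad j=1,\dots,n,\tag{1.1}$$

where the $U_j$ are iid and independent of the innovations. The coefficients and the innovation law are unknown. The aim is to estimate the density $g$ of $X_0$ uniformly on the line. The case of chief interest is partial contamination: $U_j=T_je_j$, where $T_j$ is an unobserved Bernoulli variable, independent of $e_j$, which vanishes with probability $p>0$. The characteristic function of $U_j$ is then $\psi=p+(1-p)Ee^{ite_0}$.

This model is due to Hesse (1995). His Theorem 2.1 gives the almost sure rate $n^{-2/5}(\log n)^{9/10}$ for a deconvoluting kernel estimator when $\psi$ is known and $g$ has two bounded derivatives. Yuan and Chen (2002) treated multivariate densities. For iid data, Lepski and Willer (2017, 2019) obtained lower bounds and adaptive estimators, with the exponents known from clean samples. Fully contaminated dependent data were studied by Masry (1993), Comte *et al.* (2008) and Kulik (2008). In all this work dependence is an obstacle, and the goal is to match the iid rate.

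For clean data, dependence can help. Following Frees (1994) and Saavedra and Cao (1999), Schick and Wefelmeyer (2007) wrote $g$ as the convolution of the densities of $\varepsilon_0$ and $X_0-\varepsilon_0$, and estimated both from residuals. They obtained the uniform rate $n^{-1/2}$ in probability for invertible processes with a smooth innovation density. Giné and Mason (2007) proved laws of the iterated logarithm for estimators of this type from iid samples. Under contamination the innovations cannot be recovered, because the inverse filter spreads each error over the later residuals.

We show that the gain from dependence survives any fixed proportion $1-p<1$ of contamination. Put
$$\ell_n=(\log\log n/n)^{1/2}.$$
Under conditions implied by Hesse's, Theorem 2.1 gives the rate $(\log n/n)^{2/5}$. It gives the rate $\ell_n$ if, in addition, the process is invertible and the product condition E below holds. Theorem 2.2 keeps the rate $\ell_n$ without knowledge of $p$ or of the error law, for centred errors and under the further Condition F. Theorem 2.3 treats autoregressions that are fully contaminated by ordinary smooth errors. Theorem 2.4 shows that $\ell_n$ cannot be improved in Theorem 2.1.

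The method rests on the factorization

$$Ee^{itX_0}=e^{it\mu}\prod_{k\ge0}\varphi(\rho_kt),\tag{1.2}$$

where $\mu=EX_0$ and $\varphi$ is the characteristic function of $\varepsilon_0-E\varepsilon_0$. Deconvolving the residuals amplifies the sampling error at frequency $t$ by a power of $|t|$, which may be large when $p$ is small. We therefore estimate all the factors in (1.2) separately. The error in any one factor is then multiplied by the product of the others, and under Condition E this product absorbs every power. For clean data, Schick and Wefelmeyer (2004) used a growing number of residuals in a related way to estimate expectations.

We now define the estimators for known $\psi$. After subtracting a known constant from the data we may assume $EU_0=0$. Let $m=\lceil(\log n)^2\rceil$ and $h=(\log n/n)^{1/5}$. Fix a smooth even function $w$ with $0\le w\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. The kernel estimator is

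$$\hat g_n(x)=\frac1n\sum_{j=1}^nK(Y_j-x),\qquad K(y)=\frac1{2\pi}\int e^{ity}\frac{w(ht)}{\psi(t)}\,dt.\tag{1.3}$$

Put $\hat Y_j=Y_j-\bar Y$ for $1\le j\le n$ and $\hat Y_j=0$ otherwise, and let
$$\hat M(k_1,\dots,k_r)=\frac1n\sum_{j=1}^n\hat Y_{j+k_1}\cdots\hat Y_{j+k_r}.$$
The autocovariances $\gamma_k$ of $X$ are estimated by $\hat\gamma_k=\hat M(0,|k|)-1_{\{k=0\}}EU_0^2$ for $|k|\le m$, and by $0$ for $|k|>m$.

We identify a sequence with its generating function on $|z|=1$, and $P_+$ retains the strictly positive powers of $z$. Let $\hat\rho=\mathcal R(\hat\gamma)$ consist of the coefficients of orders $0,\dots,m$ of $\exp(P_+\log\hat\gamma)$. This is Kolmogorov's spectral factorization. Let $\hat a$ consist of the coefficients of orders $0,\dots,m$ of the power series $1/\hat\rho$. Define

$$\hat r_j=\sum_{k=0}^m\hat a_k\hat Y_{j-k},\qquad \hat F(u)=\frac1n\sum_{j=1}^ne^{iu\hat r_j},\qquad \Pi_n(u)=\prod_{k=0}^m\psi(\hat a_ku).\tag{1.4}$$

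For a continuous $G$ with $G(0)=1$, let $v(G)$ be the largest $v\le n^{1/50}$ such that $|G|\ge n^{-1/50}$ on $[-v,v]$. With $\hat\varphi=\hat F/\Pi_n$ and $v=v(\Pi_n)$, the product estimator is

$$\tilde g_n(x)=\frac1{2\pi}\int_{|t|\le v/\|\hat\rho\|_1}e^{it(\bar Y-x)}\prod_{k=0}^m\hat\varphi(\hat\rho_kt)\,dt.\tag{1.5}$$

An estimator is set to zero if some step in its construction is undefined. Finally, with $p_*=\inf_t|\psi(t)|$, put

$$g_n^*=\begin{cases}\tilde g_n&\text{if }\|\tilde g_n-\hat g_n\|_\infty\le6p_*^{-1}\|\hat g_n\|_\infty^{1/2}h^2,\\ \hat g_n&\text{otherwise.}\end{cases}\tag{1.6}$$

## 2. Convergence

We use the following conditions.

**A:** $\varepsilon_0$ is absolutely continuous, $\varepsilon_0$ and $U_0$ have finite sixth moments, and $EU_0=0$. Also $\rho_0=1$ and $|\rho_k|\le C\vartheta^k$ for some $\vartheta<1$.

**B:** $g$ is twice differentiable, and $g,g',g''$ are bounded.

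**C:** $p_*>0$.

**D:** $\rho(z)=\sum_k\rho_kz^k$ has no zero in $|z|\le1$.

**E:** $\Lambda(t):=\sup_k\prod_{s\ne k}|\varphi(\rho_st)|=O(|t|^{-N})$ as $|t|\to\infty$, for every $N$.

Hesse's hypotheses imply A–C. Indeed, his tail condition at the bandwidth exponent $1/5$ requires more than six moments, and $\rho_0=1$ is obtained by relabelling and rescaling the innovations. Condition C is also used by Lepski and Willer (2019). It holds for every error law if $p>1/2$, and for every $p>0$ if the errors have a nonnegative characteristic function, as centred normal or Laplace errors do.

Condition D is invertibility. Condition E implies B and excludes iid $X_j$. Lemma 2.1 shows that, under A, it holds for all ARMA processes with a nontrivial autoregressive part.

**THEOREM 2.1.** *Under Conditions A–C,*
$$\|g_n^*-g\|_\infty=O\big((\log n/n)^{2/5}\big)\qquad a.s.$$
*If Conditions D and E also hold, then*
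$$\|g_n^*-g\|_\infty=O\big((\log\log n/n)^{1/2}\big)\qquad a.s.$$

Some conventions will shorten the proofs. Write $\langle x\rangle=1+|x|$, $\sigma^2=\operatorname{var}\varepsilon_0$, $\varepsilon_j^\circ=\varepsilon_j-E\varepsilon_j$ and $Y_j^\circ=Y_j-\mu$. Put $\rho_k=0$ for $k<0$. The letters $c,C,N$ denote positive constants and $Z$ an a.s. finite random variable. They may change from line to line, but do not depend on $n$, on frequencies or on varying lags. Random inequalities are asserted a.s. for all large $n$, simultaneously in frequencies and lags.

Under D the coefficients $a_k$ of $a(z)=1/\rho(z)$ decay geometrically. For sequences let $\|x\|_*=\sum_k\langle k\rangle^2|x_k|$. We call $\hat x$ *accurate* for a geometrically decaying sequence $x$ if $\hat x_k=0$ for $|k|>m$ and
$$|\hat x_k-x_k|\le Z\ell_n\langle k\rangle^2\qquad\text{for all }k.$$
In that case $\|\hat x-x\|_1\le Z\ell_nm^3$ and $\|\hat x-x\|_*\le\ell_n^{1/2}$.

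**PROOF OF THEOREM 2.1.** *Step 1: the kernel estimator.* Condition C, an integration by parts and Plancherel's identity give

$$|K|\le C/h,\qquad |K'|\le C/h^2,\qquad |yK(y)|\le C/h,\qquad \int K^2\le(\pi p_*^2h)^{-1}.\tag{2.1}$$

Let $W$ be the Schwartz function with Fourier transform $w$, and put $W_h=h^{-1}W(\cdot/h)$. Then $EK(y+U_0)=W_h(y)$. Hence $E\hat g_n=W_h*g$, which differs from $g$ by $O(h^2)$ uniformly, by B.

The density of $Y_0$ is bounded by $\|g\|_\infty$, so
$$\operatorname{var}K(Y_0-x)\le\|g\|_\infty/(\pi p_*^2h).$$
For $k\ge1$ put $S_k=\sum_{s<k}\rho_s\varepsilon^\circ_{k-s}$ and $\omega_k=\sup_yP(|S_k-y|\le h)$. The rapid decay of $W$ gives $\sup_yE|W_h(S_k-y)|\le C\omega_k/h$. Moreover $S_k$ is independent of $(X_0,X_k-S_k)$, and $E|W_h(X_0-x)|\le C$. Integrating out $U_0$ and $U_k$, we get
$$|\operatorname{cov}(K(Y_0-x),K(Y_k-x))|=|\operatorname{cov}(W_h(X_0-x),W_h(X_k-x))|\le C\omega_k/h.$$

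By Chebyshev's inequality, $|X_k-S_k-\mu|\le C\vartheta^k$ with probability at least $1/2$. Since $g$ is bounded, independence gives $\omega_k\le C(h+\vartheta^k)$. Also $\omega_k\le\omega_1\to0$, because $\varepsilon_0$ is absolutely continuous. For every $k_0$, therefore,
$$\sum_{k=1}^m\omega_k\le k_0\omega_1+C\vartheta^{k_0}+Cmh,$$
and so this sum tends to zero.

As in Hesse (1995) we truncate the process, setting $Y_j'=\mu+\sum_{k<m}\rho_k\varepsilon^\circ_{j-k}+U_j$. Since $E|Y_j-Y_j'|\le C\vartheta^m$, the Borel–Cantelli lemma gives $\max_{j\le n}|Y_j-Y_j'|\le n^{-2}$. By (2.1), replacing $Y$ by $Y'$ changes $\hat g_n$, and each of the means and covariances above, by $O(1/n)$ uniformly in $x$. Thus a sum of $k\le m$ consecutive terms $K(Y_j'-x)$ has variance at most $kV$, where
$$V=h^{-1}\{\|g\|_\infty/(\pi p_*^2)+o(1)\}.$$

Divide $1,\dots,n$ into blocks of length $m$, the last possibly shorter. The odd block sums are independent, as are the even ones, and each is bounded by $Cm/h$. Apply Bernstein's inequality to both groups. Outside an event of probability $4n^{-7}$, the centred average of the $K(Y_j'-x)$ is at most
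$$2(14V\log n/n)^{1/2}+Cm\log n/(nh)$$
in absolute value.

Take a union bound over $x\in n^{-3}\mathbb Z\cap[-n^2,n^2]$ and interpolate by (2.1). For $|x|>n^2$, both $\hat g_n(x)$ and $E\hat g_n(x)$ are $O(h^{-1}n^{-2})$. This follows from (2.1), from $\max_{j\le n}|Y_j|\le n$ and from $P(|Y_0|>n)=O(n^{-2})$. Since $(\log n/(nh))^{1/2}=h^2$ and $2(14/\pi)^{1/2}<5$, the Borel–Cantelli lemma yields

$$\|\hat g_n-W_h*g\|_\infty\le5p_*^{-1}\|g\|_\infty^{1/2}h^2.\tag{2.2}$$

Hence $\|\hat g_n-g\|_\infty=O(h^2)$, and the first assertion follows from (1.6).

*Step 2: the product estimator.* Assume D and E. By Lemmas 2.2 and 2.3, $\hat\rho$ and $\hat a$ are accurate for $\rho$ and $a$. The convolution $b=\hat a*\rho$ equals the unit sequence plus $(\hat a-a)*\rho$. Therefore

$$b_0=1,\qquad |b_k|\le Z\ell_n\langle k\rangle^2\quad(k\ge1),\qquad \sum_{k\ge1}|b_k|\le Z\ell_nm^3.\tag{2.3}$$

Put $\Pi(u)=\prod_{k\ge0}\psi(a_ku)$. By C, $\log|\psi|$ is bounded and Lipschitz, so $|\psi(t)|\ge\exp(-C\min\{1,|t|\})$. Geometric decay gives $\sum_k\min\{1,|a_ku|\}\le C\log(2+|u|)$. Hence

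$$|\Pi(u)|\ge c\langle u\rangle^{-N}.\tag{2.4}$$

For $|u|\le n^{1/50}$ we have $|\Pi_n(u)-\Pi(u)|\le C|u|\,\|\hat a-a\|_1\le n^{-1/3}$. It follows that $v=v(\Pi_n)\ge n^c$, and that on $[-v,v]$
$$|\Pi_n|\ge\max\{|\Pi|/2,\;n^{-1/50}\}.$$
By Lemma 2.4 and the inequality $|1-\varphi(t)|\le\sigma^2t^2/2$,
$$|\hat\varphi(u)-\varphi(u)|\le Z\ell_n\frac{|u|\langle u\rangle^4}{|\Pi_n(u)|}+\sigma^2u^2\sum_{k\ge1}b_k^2 .$$
Together with (2.3) and (2.4), this proves

$$n^c\le v\le n^{1/50},\qquad |\hat\varphi(u)-\varphi(u)|\le Z\ell_n|u|\min\{\langle u\rangle^N,n^{1/7}\}\quad(|u|\le v).\tag{2.5}$$

Lemma 2.5 now gives $\|\tilde g_n-g\|_\infty=O(\ell_n)$.

*Step 3: the selection rule.* Under E,
$$\|W_h*g-g\|_\infty\le\int_{|t|>1/(2h)}\Lambda(t)\,dt=o(h^2).$$
By (2.2) and Step 2, $\|\tilde g_n-\hat g_n\|_\infty\le(5+o(1))p_*^{-1}\|g\|_\infty^{1/2}h^2$. Since $\|\hat g_n\|_\infty\to\|g\|_\infty$, we have $g_n^*=\tilde g_n$ for all large $n$. ∎

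It remains to give sufficient conditions for E and to prove the four lemmas used above.

**LEMMA 2.1.** *Under Condition A, each of the following implies Condition E.*

(a) *$\rho(z)$ is rational and is not a polynomial.*

(b) *Infinitely many $\rho_k$ are nonzero, and $\varphi(t)=O(|t|^{-\beta})$ for some $\beta>0$. The latter holds if the innovation density has bounded variation.*

(c) *At least two $\rho_k$ are nonzero, and $\varphi$ decreases faster than every power.*

**PROOF.** In case (a), for some $r\ge1$ and all large $k$, the vector $(\rho_k,\dots,\rho_{k+r-1})$ is nonzero and is obtained from its predecessor by a fixed invertible matrix. Its norm is thus at least $c^k$. So, for large $|t|$, at least $c\log|t|$ coefficients satisfy $|\rho_k|\ge|t|^{-1/2}$. Consequently
$$\Lambda(t)\le\Big(\sup_{|u|\ge|t|^{1/2}}|\varphi(u)|\Big)^{c\log|t|-1}.$$
The supremum tends to zero by the Riemann–Lebesgue lemma, which gives E.

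In case (b), any $r+1$ nonzero coefficients give $\Lambda(t)=O(|t|^{-r\beta})$. In case (c), two nonzero coefficients suffice. ∎

**LEMMA 2.2.** *Under Condition A, $|\bar Y-\mu|\le Z\ell_n$, and for $r=2$*
$$|\hat M(k_1,\dots,k_r)-EY^\circ_{k_1}\cdots Y^\circ_{k_r}|\le Z\ell_n\prod_{s=1}^r\langle k_s\rangle^2,\qquad |k_s|\le2m.$$
*The same holds for $r=4$ if $\varepsilon_0$ and $U_0$ have finite ninth moments.*

**PROOF.** Let $\zeta_j$ be the shifts of a square integrable complex function of the iid sequence $(\varepsilon_s,U_s)_{s\in\mathbb Z}$, and let $\mathcal F_j$ be the natural filtration of that sequence. Theorem 2.10 of Cuny (2015) bounds the weak $L^{3/2}$ norm, and hence the mean, of
$$\Xi(\zeta)=\sup_{n\ge16}\ell_n^{-1}\Big|\frac1n\sum_{j=1}^n(\zeta_j-E\zeta_j)\Big|$$
by a universal multiple of $\sum_{j\in\mathbb Z}\|E(\zeta_j|\mathcal F_0)-E(\zeta_j|\mathcal F_{-1})\|_{L^2}$.

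Following Wu (2005), let a star indicate that $(\varepsilon_0,U_0)$ has been replaced by an independent copy. The difference of conditional expectations equals $E(\zeta_j-\zeta_j^*|\mathcal F_0)$, so

$$E\,\Xi(\zeta)\le C\sum_{j\in\mathbb Z}\|\zeta_j-\zeta_j^*\|_{L^2}.\tag{2.6}$$

Now $Y_j-Y_j^*=\rho_j(\varepsilon_0-\varepsilon_0^*)+1_{\{j=0\}}(U_0-U_0^*)$. For $\zeta_j=Y^\circ_{j+k_1}\cdots Y^\circ_{j+k_r}$, Hölder's inequality therefore bounds (2.6) uniformly in the lags. Thus $\sum_{k_1,\dots,k_r}\Xi(\zeta)\prod_s\langle k_s\rangle^{-2}$ has finite mean. This proves the assertion for $\bar Y$, and the assertion for $\hat M$ with $Y^\circ$ in place of $\hat Y$.

For $2m<j\le n-2m$ we have $\hat Y_{j+k_s}-Y^\circ_{j+k_s}=\mu-\bar Y$. By Hölder's inequality and the ergodic theorem, replacing $Y^\circ$ by $\hat Y$ in these terms costs $O(\ell_n)$. If the $q$th moments are finite, then $\max_{|j|\le2n}|Y_j|=O(n^{1/q})$ a.s. The other $4m$ terms thus contribute $O(mn^{r/q-1})$, which is $o(\ell_n)$ for $(r,q)=(2,6)$ and $(4,9)$. ∎

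**LEMMA 2.3.** *Assume A and D. If an even sequence $\hat\gamma$ is accurate for $\gamma$, then $\mathcal R(\hat\gamma)$ is accurate for $\rho$. If $\hat\rho$ is accurate for $\rho$ and $\hat\rho_0=1$, then its truncated inverse $\hat a$ is accurate for $a$.*

**PROOF.** We work in the Banach algebra of absolutely convergent Fourier series, on which $P_+$ is a contraction. Since $\gamma(z)=\sigma^2\rho(z)\rho(1/z)$, we have $P_+\log\gamma=\log\rho$, and $1/\gamma$ has geometrically decaying coefficients. Put $\Delta=(\hat\gamma-\gamma)/\gamma$. When $\|\Delta\|_1$ and $\|\hat\rho-\rho\|_1$ are small, $\hat\gamma$ is positive on the circle and

$$\begin{aligned}\exp(P_+\log\hat\gamma)&=\rho+\rho P_+\Delta+O(\|\Delta\|_1^2),\\ 1/\hat\rho&=a-a^2(\hat\rho-\rho)+O(\|\hat\rho-\rho\|_1^2),\end{aligned}\tag{2.7}$$

with remainders measured in $\|\cdot\|_1$. A coefficient bound $Z\ell_n\langle k\rangle^2$ is preserved by $P_+$ and by convolution with a geometrically decaying sequence. The remainders are $O(\ell_n^2m^6)=o(\ell_n)$, and the coefficients of $\rho$ and $a$ beyond $m$ are $o(\ell_n)$. ∎

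The next lemma is proved uniformly over a neighbourhood of $a$, so the filter and the residuals may come from the same data. Its second assertion is needed for Theorem 2.2.

**LEMMA 2.4.** *Assume A and D. Let $\hat a$ be accurate for $a$, with $\hat a_0=1$, and put $b=\hat a*\rho$. Fix $l\ge1$ and, in the notation (1.4), define*
$$\hat H(u)=\frac in\sum_{j=1}^n\hat Y_{j+l}e^{iu\hat r_j},\qquad F_n(u)=\Pi_n(u)\prod_{k\ge0}\varphi(b_ku),$$
$$H_n(u)=\Pi_n(u)\sum_{k\ge0}\rho_{l+k}\,\varphi'(b_ku)\prod_{s\ne k}\varphi(b_su).$$
*Then, for all real $u$,*
$$|\hat F(u)-F_n(u)|\le Z\ell_n|u|\langle u\rangle^4,\qquad |\hat H(u)-H_n(u)|\le Z\ell_n\langle u\rangle^4.$$

**PROOF.** For a real sequence $d=(d_k)_{k\ge0}$ with $\|d\|_*<\infty$, put $L_j(d)=\sum_kd_kY^\circ_{j-k}$. Let $\nu(d)$, $\nu_k(d)$ and $\nu_{kk'}(d)$ be the centred averages over $1\le j\le n$ of
$$e^{iL_j(d)},\qquad Y^\circ_{j-k}e^{iL_j(d)},\qquad Y^\circ_{j-k}Y^\circ_{j-k'}e^{iL_j(d)},$$
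where $k,k'\in\mathbb Z$. For $k,k'\ge0$, the derivative of $\nu$ in $d_k$ is $i\nu_k$. Likewise the derivative of any $\nu_k$ in $d_{k'}$ is $i\nu_{kk'}$.

The ergodic theorem gives $n^{-1}\sum_{j\le n}|Y^\circ_{j-k}|^3\le Z\langle k\rangle$. By Hölder's inequality,

$$|\nu_{kk'}(d)-\nu_{kk'}(d')|\le Z\langle k\rangle\langle k'\rangle\|d-d'\|_*.\tag{2.8}$$

Apply (2.6) to $\zeta_j=Y^\circ_{j-k}Y^\circ_{j-k'}e^{iL_j(ua)}$. With the summable sequence $\tau_j=\|Y_j-Y_j^*\|_{L^6}$ we have
$$\|\zeta_j-\zeta_j^*\|_{L^2}\le C\Big(\tau_{j-k}+\tau_{j-k'}+|u|\sum_s|a_s|\tau_{j-s}\Big).$$
Hence $E\sup_n\ell_n^{-1}|\nu_{kk'}(ua)|\le C\langle u\rangle$. Multiply by $\langle k\rangle^{-2}\langle k'\rangle^{-2}\langle u\rangle^{-3}$, sum over $k,k'$ and integrate over $u$. The result is finite, so

$$\int_{|t|\le|u|+1}|\nu_{kk'}(ta)|\,dt\le Z\ell_n\langle k\rangle^2\langle k'\rangle^2\langle u\rangle^3.\tag{2.9}$$

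The proof of Lemma 2.2 gives $|\nu_k(0)|\le Z\ell_n\langle k\rangle^2$. Integrating the derivative of $\nu_k(ta)$ and using (2.9), we get

$$|\nu_k(ua)|\le Z\ell_n\langle k\rangle^2\langle u\rangle^3.\tag{2.10}$$

Let $\mathcal B=\{d:\|d-a\|_*\le\ell_n^{1/2}\}$. Compare $\nu_{kk'}(ud)$ with the average of $\nu_{kk'}(ta)$ over $t\in[u,u+\ell_n^{1/2}]$. By (2.8) and (2.9),
$$\sup_{d\in\mathcal B}|\nu_{kk'}(ud)|\le Z\ell_n^{1/2}\langle k\rangle^2\langle k'\rangle^2\langle u\rangle^3.$$
Integrate along the segment from $ua$ to $ud$ and add (2.10). Then integrate the derivative of $\nu(td)$ from $t=0$, where $\nu$ vanishes. These two steps give

$$\sup_{d\in\mathcal B}|\nu_k(ud)|\le Z\ell_n\langle k\rangle^2\langle u\rangle^4,\qquad \sup_{d\in\mathcal B}|\nu(ud)|\le Z\ell_n|u|\langle u\rangle^4.\tag{2.11}$$

For deterministic $d$,
$$L_0(d)=\sum_{k\ge0}(d*\rho)_k\,\varepsilon^\circ_{-k}+\sum_{k\ge0}d_kU_{-k}.$$
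The variables $U_l,\varepsilon_1^\circ,\dots,\varepsilon_l^\circ$ are centred and independent of $L_0(d)$. It follows that $F_n(u)$ and $H_n(u)$ are the values at $d=\hat a$ of $Ee^{iuL_0(d)}$ and $iEY_l^\circ e^{iuL_0(d)}$.

Since $\hat a\in\mathcal B$, (2.11) proves the lemma with $Y^\circ$ in place of $\hat Y$. The last paragraph of the proof of Lemma 2.2 gives
$$\frac1n\sum_{j=1}^n\Big\{(1+|Y^\circ_{j+l}|)\,|\hat r_j-L_j(\hat a)|+|\hat Y_{j+l}-Y^\circ_{j+l}|\Big\}\le Z\ell_n.$$
So the replacement costs at most $Z\ell_n|u|$ in $\hat F$ and $Z\ell_n\langle u\rangle$ in $\hat H$. ∎

**LEMMA 2.5.** *Assume A and E. If $\hat\rho$ is accurate for $\rho$, $\hat\rho_0=1$, and $\hat\varphi$ and $v$ satisfy (2.5), then the estimator (1.5) has uniform error $O(\ell_n)$ a.s.*

**PROOF.** Let $t_n=v/\|\hat\rho\|_1$. For $|t|\le t_n$ put
$$\delta(t)=\sum_{k=0}^m|\hat\varphi(\hat\rho_kt)-\varphi(\rho_kt)|.$$
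Since $|\varphi'(u)|\le\sigma^2|u|$, accuracy gives
$$\sum_{k=0}^m|\varphi(\hat\rho_kt)-\varphi(\rho_kt)|\le\sigma^2t^2\sum_{k=0}^m|\hat\rho_k-\rho_k|\big(|\rho_k|+|\hat\rho_k-\rho_k|\big)\le Z\ell_nt^2.$$
The norm $\|\hat\rho\|_1$ lies between $1$ and $Z$, and $1/7+1/50<1/6$. So (2.5) yields
$$\delta(t)\le Z\ell_n\min\{\langle t\rangle^{N},n^{1/6}\}.$$
In particular $\delta(t)\le1$.

In this range $|1-\prod_{k>m}\varphi(\rho_kt)|\le1/n$. Hence the product of the $|\varphi(\rho_kt)|$, $k\le m$, with any one factor omitted is at most $2\Lambda(t)$. Expand $\prod_k\hat\varphi(\hat\rho_kt)$ in the differences $\hat\varphi(\hat\rho_kt)-\varphi(\rho_kt)$. The linear terms total at most $2\Lambda\delta$, and those of higher order at most $e^\delta-1-\delta\le\delta^2$. Fourier inversion of (1.2) therefore gives
$$\|\tilde g_n-g\|_\infty\le\int_{|t|\le t_n}\Big\{\Lambda(t)\Big(2\delta(t)+\frac2n+|t||\bar Y-\mu|\Big)+\delta(t)^2\Big\}dt+\int_{|t|>t_n}\Lambda(t)\,dt.$$
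By E and Lemma 2.2, the terms containing $\Lambda$ in the first integral contribute $O(\ell_n)$. The term $\delta^2$ contributes $O(\ell_n^2n^{1/3+1/50})=o(\ell_n)$. The last integral is $O(1/n)$, by E and $t_n\ge n^c/Z$. ∎

*Remark 1.* The first rate in Theorem 2.1 is the minimax rate for clean iid data with two derivatives (Khas'minskii (1978)). Step 1 shows that it is already attained by $\hat g_n$. It is all that the theorem asserts when D or E fails, as for a finite moving average whose innovations have limited smoothness.

*Remark 2.* Under A, C and E, Step 1 with a bandwidth $n^{-\eta}$, $0<\eta<1/2$, gives the rate $n^{-(1-\eta)/2}(\log n)^{1/2}$ without invertibility. A kernel estimator can thus approach the exponent $1/2$ when $\psi$ is known. The product estimator removes the remaining loss and needs no knowledge of the smoothness. In case (a) of Lemma 2.1 it allows unbounded and discontinuous innovation densities. Schick and Wefelmeyer (2007), for clean data, require more of the innovations but allow finite moving averages and more slowly decaying coefficients.

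We turn to unknown contamination. Hesse (1995, Remark 2) observed that $p$ cannot be identified from the marginal law of the data, even when the error density is given. The joint law carries more information. Gassiat *et al.* (2022) exploit dependence between coordinates to deconvolve with unknown noise in a much more general model, at logarithmic rates. In the linear model we can retain the rate $\ell_n$ under one more condition.

**F:** $\varepsilon_0$ and $U_0$ have finite ninth moments, the fourth cumulant $\kappa$ of $\varepsilon_0$ is nonzero, and $|\varphi(t)|\ge c\langle t\rangle^{-\beta}$ for all $t$ and some $\beta>0$.

Gamma and Laplace innovations meet these requirements, and then E holds for every filter of infinite order. The centring $EU_0=0$ in A is now an actual assumption.

Two classical ideas enter the construction. One is the identification of a filter from higher cumulants, as in Giannakis and Mendel (1989). The other is the logarithmic derivative identity for repeated measurements (Kotlarski (1967), Li and Vuong (1998)). Here a later observation serves as a second measurement of the current innovation.

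Let $Q(k_1,\dots,k_4)$ be the joint cumulant of $Y_{k_1},\dots,Y_{k_4}$. Let $\hat Q$ be its sample version, that is, $\hat M(k_1,\dots,k_4)$ minus the three products of pair moments. Unless all four indices coincide, the errors do not contribute, and

$$Q(k_1,\dots,k_4)=\kappa\sum_{s\in\mathbb Z}\rho_{k_1-s}\,\rho_{k_2-s}\,\rho_{k_3-s}\,\rho_{k_4-s}.\tag{2.12}$$

Summing, as in Bartlett's formula, gives for $l'\ge1$

$$\sum_{j\in\mathbb Z}Q(0,l',j,j+k)=\kappa\sigma^{-4}\gamma_{l'}\gamma_k.\tag{2.13}$$

The estimator is built in three stages.

(i) Put $\check\gamma_k=\hat M(0,|k|)$ for $1\le|k|\le m$, and $\check\gamma_k=0$ for $|k|>m$. Let $l'$ be the least $k\ge1$ with $|\check\gamma_k|>n^{-1/4}$, and set
$$\check\gamma_0=\check\gamma_{l'}\,\frac{\sum_{|j|\le m}\hat Q(0,l',j,j)}{\sum_{|j|\le m}\hat Q(0,l',j,j+l')}.$$
Let $\check\rho=\mathcal R(\check\gamma)$, with truncated inverse $\check a$.

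(ii) Let $l$ be the least $k\ge1$ with $|\check\rho_k|>n^{-1/4}$. For $0\le k\le m$ put
$$D_k=\sum_{j,s=0}^m\check a_j\check a_s\,\hat Q(-j,-s,l,k),\qquad \hat\rho_k=D_k/D_0,$$
and put $\hat\rho_k=0$ otherwise.

(iii) From this $\hat\rho$ form $\hat a$, $\hat F$ and $\hat H$ as before. Put $v=v(\hat F)$ and
$$\hat\varphi(u)=\exp\int_0^u\frac{\hat H(t)}{\hat\rho_l\hat F(t)}\,dt .$$

Let $g_n^\dagger$ be given by (1.5) with these $\hat\rho$, $\hat\varphi$ and $v$. It is a function of $Y_1,\dots,Y_n$ alone.

**THEOREM 2.2.** *Under Conditions A and C–F,*
$$\|g_n^\dagger-g\|_\infty=O\big((\log\log n/n)^{1/2}\big)\qquad a.s.$$

**PROOF.** Condition E forces $\rho\not\equiv1$. Since $\log\rho=P_+\log\gamma$, some $\gamma_k$ with $k\ge1$ is nonzero. By Lemma 2.2, $l'$ is eventually the least such $k$.

The pair moments $\hat M(k_1,k_2)$ are bounded by $\hat M(0,0)\le Z$. So the same lemma gives

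$$|\hat Q(k_1,\dots,k_4)-Q(k_1,\dots,k_4)|\le Z\ell_n\prod_s\langle k_s\rangle^2,\qquad |k_s|\le2m.\tag{2.14}$$

For fixed $k$, the terms in (2.13) decay geometrically in $|j|$. Using $k=0$ and $k=l'$ there, together with $\kappa\ne0$, we obtain $\|\check\gamma-\gamma\|_1\le Z\ell_nm^5$. The expansions (2.7) then give
$$\|\check\rho-\rho\|_1+\|\check a-a\|_1\le Z\ell_nm^5.$$
Hence $\|\check a\|_*\le Z$, and $l$ is eventually the least $k\ge1$ with $\rho_k\ne0$.

Put $\check b=\check a*\rho$, so that $\check b_0=1$. Because $l\ge1$, formula (2.12) applies to every cumulant $Q(-j,-s,l,k)$ with $j,s\ge0$. Thus
$$\sum_{j,s=0}^m\check a_j\check a_s\,Q(-j,-s,l,k)=\kappa\sum_{s\ge0}\check b_s^2\,\rho_{l+s}\rho_{k+s}=\kappa\rho_l\rho_k+O(\ell_n^2m^{10}).$$
The preliminary error therefore enters only through its square. By (2.14),
$$|D_k-\kappa\rho_l\rho_k|\le Z\ell_n\langle k\rangle^2,$$
so $\hat\rho$ is accurate. By Lemma 2.3, $\hat a$ is accurate too, and (2.3) holds.

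Let $F=\varphi\Pi$. By (2.4) and Condition F, $|F(u)|\ge c\langle u\rangle^{-N}$. By Lemma 2.4 and (2.3), both $\hat F$ and $F_n$ are within $n^{-1/3}$ of $F$ on $|u|\le n^{1/50}$. Consequently $v\ge n^c$, and on $[-v,v]$
$$|F|\ge\tfrac12n^{-1/50},\qquad \min\{|\hat F|,|F_n|\}\ge\tfrac12|F|.$$

Write $\lambda=\varphi'/\varphi$. Then $|\lambda|\le C/|F|$, and $|\lambda(t)|\le C|t|$ near zero. For $|u|\le v$, (2.3) gives
$$\frac{H_n(u)}{F_n(u)}=\sum_{k\ge0}\rho_{l+k}\lambda(b_ku)=\rho_l\lambda(u)+O(\ell_n|u|).$$
The unknown factor $\Pi_n$ has cancelled. Now use Lemma 2.4, the bound $|H_n|\le E|Y_0^\circ|$ and the estimate $\hat\rho_l-\rho_l=O(\ell_n)$. For $|u|\le v$ they yield
$$\Big|\frac{\hat H(u)}{\hat\rho_l\hat F(u)}-\lambda(u)\Big|\le\frac{Z\ell_n\langle u\rangle^5}{|F(u)|^2}\le Z\ell_n\min\{\langle u\rangle^N,n^{7/50}\}.$$

The integral of the right side over $[-v,v]$ tends to zero. Since $\varphi(u)=\exp\int_0^u\lambda$ and $|\varphi|\le1$, exponentiating proves (2.5). Lemma 2.5 completes the proof. ∎

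*Remark 3.* Within the class of Theorem 2.2, the law of the process $Y$ determines $g$. The product (1.2) has no zeros there, so the law of $U_0$ is determined as well. If $e_0$ has a density, this identifies $p=P(U_0=0)$.

For autoregressions the clean observations can be dispensed with when the errors are ordinary smooth. An example is a Laplace error in every observation.

**THEOREM 2.3.** *Assume Condition A, and let $\rho(z)=1/a(z)$ for a nonconstant polynomial $a$ without zeros in $|z|\le1$. Suppose that $|\psi(t)|\ge c\langle t\rangle^{-\beta'}$ for all $t$ and some $\beta'>0$. Then $\|\tilde g_n-g\|_\infty=O(\ell_n)$ a.s. If Condition F holds, the same is true of $g_n^\dagger$.*

**PROOF.** Condition D holds, and E follows from Lemma 2.1(a). In Step 2 of the proof of Theorem 2.1, and in the proof of Theorem 2.2, Condition C was used only to obtain (2.4). Here $\Pi$ is a finite product of factors bounded below by powers, so (2.4) is immediate. ∎

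We close by showing that the iterated logarithm in Theorem 2.1 is unavoidable, even when the model is known up to location. Lower bounds of this order go back to Farrell (1964) in sequential testing.

**THEOREM 2.4.** *Let $\rho_k=2^{-k}$ and $\varepsilon_j\sim N(\theta,1)$, let the law of $U_0$ be arbitrary and fixed, and write $g_\theta$ for the density of $X_0$. For any sequence of estimators $g_n$ based on $Y_1,\dots,Y_n$, and for Lebesgue almost every $\theta$,*
$$\limsup_{n\to\infty}\ell_n^{-1}\|g_n-g_\theta\|_\infty>0\qquad a.s.$$

**PROOF.** Let $\hat\theta_n$ be a measurable rational point minimizing $\theta'\mapsto\|g_n-g_{\theta'}\|_\infty$ to within $1/n$. As $g_\theta$ is the $N(2\theta,4/3)$ density,
$$c\min\{1,|\hat\theta_n-\theta|\}\le\|g_{\hat\theta_n}-g_\theta\|_\infty\le2\|g_n-g_\theta\|_\infty+1/n.$$

Give $\theta$ a standard normal prior. Let $\mathcal G_n$ be generated by $X_0,\varepsilon_1,\dots,\varepsilon_n$ and all the $U_j$. Then $\hat\theta_n$ is $\mathcal G_n$-measurable. The posterior means $\theta_n=E(\theta|\mathcal G_n)$ form a Gaussian martingale whose increments after time $n$ are independent of $\mathcal G_n$. Moreover $\theta-\theta_n\sim N(0,1/(n+4))$.

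Take $n_s=16^s$. The increment $\theta_{n_{s+1}}-\theta_{n_s}$ has variance $(15/16+o(1))/n_s$, and $n_s\ell_{n_s}^2=\log s+O(1)$. Among intervals of a given length, a centred normal law gives most mass to the symmetric one. Hence
$$P\big(|\theta_{n_{s+1}}-\hat\theta_{n_s}|>\ell_{n_s}\,\big|\,\mathcal G_{n_s}\big)\ge s^{-8/15+o(1)}.$$
By the conditional Borel–Cantelli lemma, these events occur infinitely often a.s. On the other hand,
$$P(|\theta-\theta_{n_{s+1}}|>\ell_{n_s}/2)\le2\exp(-2\log\log n_s)=O(s^{-2}).$$
So a.s. $|\hat\theta_{n_s}-\theta|>\ell_{n_s}/2$ infinitely often. Fubini's theorem finishes the proof. ∎

When the errors satisfy A and C, the models in Theorem 2.4 satisfy A–E. Thus $(\log\log n/n)^{1/2}$ is the best almost sure rate that can hold throughout the class in the second part of Theorem 2.1, for every proportion $p>0$ of clean observations.
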